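# Bayesian Heuristics with Heterogeneous Expertise: Consensus, Polarization and Expansion

Claude

*Autonomous unpublished manuscript*

The usual Bayesian justification of DeGroot averaging is that agents pool their neighbors' estimates optimally once and then keep applying the same formula. We study this *Bayesian heuristic* when the state is a vector and different agents are well informed about different directions. Signals are Gaussian, the prior is common and flat, and all communication is two-way. Every opinion is unbiased at every time. Nevertheless, opinions can move apart exponentially fast.

We prove three classifications. First, a family of signal precisions guarantees consensus on every network if and only if one change of coordinates splits the heuristic into scalar DeGroot models. Otherwise three of its members polarize a ring. Second, a network guarantees consensus for all precisions if and only if it is a star of cliques. Third, and this is our main result, DeGroot consensus on a family of bounded-degree networks survives all sufficiently small perturbations of the precisions if and only if the networks are expanders.

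We also show that polarization is typical. With independent Wishart precisions, every large connected network of bounded degree polarizes with probability close to one. On rings and lattices, arbitrarily small random heterogeneity suffices.

*Key words*: social learning; Bayesian heuristics; DeGroot model; group polarization; matrix-weighted consensus; expander graphs; subharmonic functions

**1. Introduction.** Committees are formed because their members know different things. One member can judge the cost of a project, another its benefit, and a third the difference between the two. Each should defer to a colleague on the matters that the colleague knows best. Models of repeated averaging usually leave this out: an agent gives each neighbor one weight and uses it for every issue. Opinions then stay in the convex hull of their initial values, and a connected group comes to agree. We ask whether agreement survives when agents weigh expertise as the Bayes rule tells them to.

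**1.1. Rational and heuristic aggregation.** Fully rational agents who know the network aggregate scalar Gaussian signals efficiently [13], but rational inference in networks is computationally hard in general [7]. Much of the literature therefore uses the averaging rule of DeGroot [3, 6]. DeMarzo, Vayanos and Zwiebel [4] derive it from agents who repeat their first Bayesian update. Rahimian and Jadbabaie [15] develop this idea into a general framework, under the name Bayesian heuristics. Related foundations appear in [12, 14].

One aim of [15] is to identify the assumptions implicit in DeGroot updating. Its authors also suggest that an influence matrix with spectral radius above one describes a polarizing group. Their state may be a vector, but each neighbor receives a scalar weight, as in [4]. With non-informative priors the polarizing case never arises in their model.[^1] Nor does it arise for the monotone nonlinear aggregators of [1], which allow lasting disagreement but keep opinions within their initial range.

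**1.2. Opinions on several issues.** Chamberlain and Leamer [2] show that a single matrix-weighted average can lie far outside the convex hull of its inputs. This alone does not decide the long run: on a complete graph the group agrees after one round. The literature on matrix-weighted consensus [19, 20] gives conditions for convergence, chiefly when the two ends of each edge share a weight. Bayesian weights belong to the speaker and lack this symmetry. In [5] the issues are coupled by exogenous logical constraints, and in [10] multidimensional disagreement grows out of differing priors. Neither feature is present here.

**1.3. Our contribution.** We determine when the Gaussian Bayesian heuristic guarantees consensus. Section 2 gives the model and a polarizing example with six agents. Section 3 classifies the signal structures that are safe on all networks (Theorem 1) and the networks that are safe for all signal structures (Theorem 2). Section 4 shows that expansion is necessary and sufficient for the DeGroot model to be robust (Theorem 3), and that random expertise polarizes large groups (Theorem 4). Section 5 concludes. The proofs are in the appendices.

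**2. The model.** Agents $[n]=\{1,\dots,n\}$, $n\ge2$, communicate over a connected undirected graph $\mathcal G$, which we call a *network*. The neighborhood $\mathcal N_i$ includes $i$, and the degree of $i$ is $|\mathcal N_i|$.[^2]

**2.1. Signals and actions.** The unknown state is $\theta\in\mathbb R^k$. Let $\mathcal P_k$ be the cone of real symmetric positive definite $k\times k$ matrices.

ASSUMPTION 1 (**Gaussian expertise**). *The agents share a flat prior and the utility $-|a-\theta|^2$. Given $\theta$, they receive independent signals $\mathbf s_i\sim N(\theta,\Lambda_i^{-1})$. Each agent knows the precision matrices $\Lambda_j\in\mathcal P_k$ in her neighborhood.*

This assumption holds throughout. The optimal initial action is $\mathbf a_{i,0}=\mathbf s_i$.

**2.2. The heuristic.** After observing her neighbors, agent $i$ chooses her posterior mean. Repeating this update gives

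$$
\mathbf a_{i,t}=W_i^{-1}\sum_{j\in\mathcal N_i}\Lambda_j\mathbf a_{j,t-1},
\qquad W_i=\sum_{j\in\mathcal N_i}\Lambda_j. \tag{1}
$$

Every $\mathbf a_{i,t}$ has mean $\theta$. If all $\Lambda_i$ are multiples of $I$, then (1) is a DeGroot model.

Let $T$ be the matrix with blocks $T_{ij}=W_i^{-1}\Lambda_j$ for $j\in\mathcal N_i$, and zero blocks elsewhere. It fixes every constant profile $(c,\dots,c)$. Let $\widehat T$ be the map that it induces on profiles modulo constants. We say that the group *reaches consensus* if $\rho(\widehat T)<1$. It *polarizes* if $\rho(\widehat T)>1$, or equivalently $\rho(T)>1$.

These terms have their natural meaning. The signal profile has a density, so it almost surely has a nonzero component in each generalized eigenspace of $\widehat T$. Hence

$$
\lim_{t\to\infty}\Big(\max_{i,j}|\mathbf a_{i,t}-\mathbf a_{j,t}|\Big)^{1/t}=\rho(\widehat T)\quad\text{almost surely}.
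$$

When $\rho(\widehat T)<1$, the increments in (1) are summable and the actions have a common limit. A common congruence $\Lambda_i\mapsto S^T\Lambda_iS$ conjugates $T$ and changes neither property.

EXAMPLE 1 (**Six experts around a table**). Let $k=2$, let $\mathcal G$ be a ring of six agents, and put $u_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$. Agent $j$ has precision $p$ along $u_j$ and precision $1$ across it. Then $W_i=\frac32(p+1)I$ and $u_{i-1}+u_i+u_{i+1}=2u_i$. So one round multiplies the profile $(u_j)_j$ by

$$
\frac{4p}{3(p+1)},
$$

and the group polarizes whenever $p>3$. Each agent mostly trusts her neighbor $j$ about the line $u_j^Tx=1$. These lines are tangent to the unit circle, and the best compromise among three consecutive ones lies outside it.

In this example all $W_i$ are equal, which is the matrix analogue of the efficiency condition in [15, Theorem 3]. The efficient estimate $(\sum_j\Lambda_j)^{-1}\sum_j\Lambda_j\mathbf a_{j,t}$ is indeed constant in time, while the individual opinions diverge.

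**3. Guarantees of consensus.** One can seek a guarantee by restricting either the signals or the network.

**3.1. Signal structures.** Call a set $\mathcal L\subset\mathcal P_k$ *aligned* if there is a real invertible $S$ such that $S^T\Lambda S$ is diagonal for every $\Lambda\in\mathcal L$.

THEOREM 1 (**Only DeGroot models are safe on all networks**). *If $\mathcal L$ is aligned, then every network with precisions in $\mathcal L$ reaches consensus, and (1) splits into $k$ scalar DeGroot models. If $\mathcal L$ is not aligned, then it has three members which, repeated cyclically, polarize every sufficiently long ring whose length is divisible by three.*

Any two precision matrices are aligned. For $k\ge2$, almost no triple is.

The proof shows where the instability comes from. On a wave of small frequency $\kappa$, averaging causes damping of order $\kappa^2$, while the commutator of the precisions causes amplification of order $\kappa$. The same competition drives the $\alpha$-effect of dynamo theory [18].

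**3.2. Network structures.** A *star of cliques* is a network whose agents are partitioned into a nonempty core and any number of teams. Two agents are adjacent exactly when one of them is in the core or both are in the same team.

THEOREM 2 (**Only stars of cliques are safe for all signals**). *Let $k\ge2$. A star of cliques reaches consensus for every choice of precisions. Every other network polarizes on a nonempty open subset of $\mathcal P_k^n$.*

**4. Robustness of the DeGroot model.** We next ask what happens when expertise is nearly homogeneous, and when it is random.

**4.1. Small perturbations and expansion.** Define

$$
\mathcal E(x)=\sum_{\text{edges }\{i,j\}}|x_i-x_j|^2,
\qquad
\gamma(\mathcal G)=\min_{x\text{ nonconstant}}\frac{\mathcal E(x)}{\sum_i|x_i-\bar x|^2},
$$

where $\bar x$ is the arithmetic mean. A family of bounded-degree networks is an *expander family* if its spectral gaps $\gamma$ are bounded away from zero [8].

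Call the precisions *$(B,\varepsilon)$-scalar* if $\Lambda_i=w_i(I+E_i)$ with $1\le w_i\le B$ and $\|E_i\|\le\varepsilon$. For $\varepsilon=0$ this is a DeGroot model.

THEOREM 3 (**Robustness is equivalent to expansion**). *Consider networks with degrees at most $\Delta$.*

(i) *For every $B\ge1$ there is $c=c(\Delta,B)>0$ such that, in every dimension, all $(B,\varepsilon)$-scalar precisions with $\varepsilon\le c\,\gamma(\mathcal G)^{1/4}$ lead to consensus.*

(ii) *There is a constant $B_\Delta$ with the following property. For every $\varepsilon\in(0,1)$ there is $\gamma_0=\gamma_0(\Delta,\varepsilon)>0$ such that every network with $\gamma(\mathcal G)\le\gamma_0$ polarizes for some $(1,\varepsilon)$-scalar precisions in each dimension $k\ge3$, and for some $(B_\Delta,\varepsilon)$-scalar precisions in dimension two.*

COROLLARY 1 (**Nearly identical agents**). *Let $k\ge3$ and let $\mathcal F$ be a family of bounded-degree networks. If $\mathcal F$ is an expander family, there is $\varepsilon>0$ such that all its members reach consensus whenever $\max_i\|\Lambda_i-I\|\le\varepsilon$. Otherwise, for every $\varepsilon>0$, some member polarizes for such precisions.*

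Planar networks of bounded degree have $\gamma=O(1/n)$ [17], so part (ii) applies to all large ones, including trees. The exponent $1/4$ in part (i) is optimal, as Appendix A shows on rings.

Part (ii) must produce an unstable eigenvalue of a non-normal matrix on a graph about which only the gap is known. We first show that a small gap forces instability for suitable *complex* scalar weights. We then place those weights in a holomorphic family that also contains real, nearly scalar precisions. A maximum principle transfers the instability to the real members.

REMARK 1 (**Inertia does not help**). The unstable eigenvalues constructed in Theorems 1–3 have real part greater than one. These groups therefore also polarize under $(1-\beta)I+\beta T$ for every $\beta\in(0,1]$.

**4.2. Random expertise.** In a large group, polarization does not require carefully chosen precisions.

THEOREM 4 (**Polarization is typical**). *Let $k\ge2$, and draw the precisions independently from a fixed density on $\mathcal P_k$.*

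(i) *Suppose the density is continuous and everywhere positive, as for a nonsingular Wishart law. For each $\Delta$, the probability of polarization tends to one as $n\to\infty$, uniformly over networks with $n$ agents and degrees at most $\Delta$.*

(ii) *Suppose only that the density is bounded away from zero on some nonempty open set. For each $d\ge1$, the probability that the torus $(\mathbb Z/N\mathbb Z)^d$ polarizes tends to one as $N\to\infty$.*

Such a network contains subgroups that would polarize in isolation. The difficulty is to show that the rest of the network does not stabilize them. We use Jensen's formula to obtain a bound that is uniform over all outside precisions.

REMARK 2 (**Exchanging beliefs restores consensus**). Suppose that agents report their Gaussian beliefs and multiply them, as in [15, Section 4]. Let $A$ be the adjacency matrix with self-loops. The mean of agent $i$ at time $t$ is then

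$$
\Big(\sum_j[A^t]_{ij}\Lambda_j\Big)^{-1}\sum_j[A^t]_{ij}\Lambda_j\mathbf s_j .
$$

By the Perron–Frobenius argument of [15], it converges to $(\sum_j\alpha_j\Lambda_j)^{-1}\sum_j\alpha_j\Lambda_j\mathbf s_j$, where $\alpha$ is the Perron vector of $A$. The same group can thus agree when it exchanges beliefs and diverge when it exchanges estimates.

**5. Conclusions.** For scalar Gaussian signals and a flat prior, repeating the first Bayesian update always leads to consensus. In several dimensions, a guarantee over all networks requires aligned expertise, and a guarantee over all expertise requires a star of cliques. On bounded-degree networks, the DeGroot prediction tolerates a fixed amount of misalignment exactly when the networks expand. Repeated deference to expertise can therefore polarize a group that has no prior disagreement and no biased information.

Two questions remain open. We do not know whether $B_\Delta$ can be replaced by $1$ in dimension two. We also have not determined the sharp growth rates, or the population sizes at which Theorem 4 takes effect. The sizes supplied by our proof are very large.

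## Appendix A: Proof of Theorem 1.

Suppose that $S^T\Lambda_jS=D_j$ is diagonal for every $j$. Then $S^{-1}T_{ij}S=(\sum_{l\in\mathcal N_i}D_l)^{-1}D_j$. Each coordinate of $S^{-1}\mathbf a_{i,t}$ therefore evolves under an irreducible stochastic matrix with positive diagonal, and consensus follows.

Now suppose that $\mathcal L$ is not aligned, and fix $\Lambda_0\in\mathcal L$. The symmetric matrices $\Lambda_0^{-1/2}\Lambda\Lambda_0^{-1/2}$, $\Lambda\in\mathcal L$, cannot all commute. So there are $\Lambda_1,\Lambda_2\in\mathcal L$ with $\Lambda_1\Lambda_0^{-1}\Lambda_2\ne\Lambda_2\Lambda_0^{-1}\Lambda_1$. This property is invariant under congruence, so we may assume $\Lambda_0+\Lambda_1+\Lambda_2=I$. Then $\omega:=\|[\Lambda_0,\Lambda_1]\|>0$, since otherwise all three matrices would commute.

Give agent $j$ of the ring the precision $\Lambda_{j\bmod3}$. Every $W_i$ equals $I$, so $T$ is similar to the symmetric matrix with blocks $\Lambda_i^{1/2}\Lambda_j^{1/2}$, $j\in\mathcal N_i$. Take $\kappa=2\pi/n$ and a unit vector $c\in\mathbb C^k$. The Rayleigh quotient of the profile $(e^{\mathrm i\kappa j}\Lambda_j^{1/2}c)_j$ is

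$$
1-(1-\cos\kappa)\,c^*\sum_a(\Lambda_a\Lambda_{a+1}+\Lambda_{a+1}\Lambda_a)c
+\sin\kappa\;c^*\Big(\mathrm i\sum_a[\Lambda_a,\Lambda_{a+1}]\Big)c, \tag{2}
$$

where $a$ runs over $\mathbb Z/3\mathbb Z$. The first sum is $I-\sum_a\Lambda_a^2\preceq I$. The second is $3[\Lambda_0,\Lambda_1]$.

The commutator is real and antisymmetric, so $\omega$ is an eigenvalue of $\mathrm i[\Lambda_0,\Lambda_1]$. For the corresponding $c$, (2) is at least $\cos\kappa+3\omega\sin\kappa$. This exceeds one when $\tan(\pi/n)<3\omega$. $\square$

For the optimality of the exponent in Theorem 3(i), fix noncommuting symmetric matrices $Y,Y'$. The precisions $I+\varepsilon Y$, $I+\varepsilon Y'$, $I-\varepsilon(Y+Y')$ have $\omega=\varepsilon^2\|[Y,Y']\|/9$. They polarize the ring for some $\varepsilon=O(n^{-1/2})$, and the ring has a gap of order $n^{-2}$.

## Appendix B: Proof of Theorem 2.

*Stars of cliques.* After one round, actions are constant on the core and on each team. We may therefore treat each part as one agent who holds its total precision. Normalize the precision of the core to $I$, and let the teams have precisions $\Lambda_1,\dots,\Lambda_p$. The difference $v_q$ between the actions of team $q$ and of the core evolves as

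$$
v_q'=(I+\Lambda_q)^{-1}\Lambda_qv_q-\Big(I+\sum_r\Lambda_r\Big)^{-1}\sum_r\Lambda_rv_r .
$$

In the variables $\Lambda_q^{1/2}v_q$, this map is $D-V(I+V^TV)^{-1}V^T$. Here $D$ is block diagonal with blocks $(I+\Lambda_q)^{-1}\Lambda_q$, and $V$ stacks the matrices $\Lambda_q^{1/2}$. Both terms are symmetric with spectrum in $[0,1)$, so their difference has norm less than one.

*Three obstructions.* The *dart* has agents $r,b,a,1,2$ and edges $rb,ra,r1,r2,a1,a2$. We claim that a network with no induced four-vertex path, four-cycle or dart is a star of cliques.

A connected graph with neither of the first two subgraphs has a vertex adjacent to all others [22]. Indeed, let $v$ have maximum degree, and suppose that some $w$ is at distance two from $v$, through $u$. Since $w\in\mathcal N_u\setminus\mathcal N_v$, there is $x\in\mathcal N_v\setminus\mathcal N_u$. Then $x,v,u,w$ induce a path or a cycle.

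Let the core consist of all vertices adjacent to all others. If the remaining graph is nonempty, it is disconnected, since otherwise it would contain another such vertex. A component that is not a clique contains an induced three-vertex path. Together with a core vertex and a vertex of another component, this path forms a dart. The claim follows.

*Each obstruction polarizes.* It suffices to treat $k=2$, because identity blocks can be appended. By continuity of eigenvalues, we may use singular precisions as long as every $W_i$ is invertible.

Take $\Lambda_j=u_ju_j^T$ and put $y_j=u_j^Ta_j$. The update is a least squares fit to the equations $u_j^Tx=y_j$, so the $y_j$ evolve autonomously. An agent who sees exactly two independent vectors keeps her $y_i$. If she sees exactly three spanning vectors, with linear relation $\sum_j\nu_ju_j=0$, then

$$
y_i'=y_i-\nu_i\,\frac{\sum_j\nu_jy_j}{\sum_j\nu_j^2}. \tag{3}
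$$

For the path and the cycle on $1,2,3,4$, take

$$
u_1=(2,-4),\quad u_2=(1,0),\quad u_3=(0,1),\quad u_4=(-4,2).
$$

By symmetry, the profiles $y=(p,q,q,p)$ form an invariant subspace. Put $z=p+2q$. The relation $u_1-2u_2+4u_3=0$ gives $q'=q+2z/21$. On the path $p'=p$, so $z'=\frac{25}{21}z$. On the cycle, the relation $2u_4+u_1+6u_2=0$ gives $p'=p-3z/41$, so $z'=(1+\frac4{21}-\frac3{41})z$. Both factors exceed one.

For the dart, take $u_r=(0,1)$, $u_a=(1,0)$, $u_1=(1,7)$, $u_2=(1,1)$ and $\Lambda_b=sI$. As $s\to\infty$, $T$ converges to a matrix under which $r$ and $b$ copy the action of $b$. Restrict this limit to the invariant subspace where both of their actions vanish, and put $z_l=y_l-y_a$.

By (3), $y_1'=y_1-z_1/51$ and $y_2'=y_2-z_2/3$. Since $W_a=\begin{pmatrix}3&8\\8&51\end{pmatrix}$, we have $y_a'=y_a+(-5z_1+43z_2)/89$. Thus $z'=(I-K)z$, where

$$
K=\begin{pmatrix}\frac1{51}-\frac5{89}&\frac{43}{89}\\[2pt]-\frac5{89}&\frac13+\frac{43}{89}\end{pmatrix},
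\qquad \det K=-\frac{37}{153\cdot89}.
$$

So $K$ has a negative eigenvalue, and the dart polarizes for large $s$.

*From a subgraph to the network.* Put polarizing positive definite precisions on an induced obstruction $H$, and give all other agents precision $\eta I$. As $\eta\to0$, $T$ converges to a block triangular matrix. One of its diagonal blocks is the update matrix $T_H$ of $H$ in isolation. Hence the network polarizes for small $\eta>0$. The condition $\rho(T)>1$ is open. $\square$

## Appendix C: Proof of Theorem 3.

Write $L=I-\widehat T$.

**C.1. Proof of part (i).** Constants here depend only on $\Delta$ and $B$. Since $\gamma\le2\Delta$, we may assume that $\varepsilon$ is small. We have

$$
\Lambda_i\Lambda_j=w_iw_j(I+O(\varepsilon)),\qquad [\Lambda_i,\Lambda_j]=O(\varepsilon^2).
$$

Let $\mu$ be an eigenvalue of $L$. Choose a nonconstant complex profile $x$ such that $(I-T)x-\mu x$ is constant. The matrix $\sum_iW_i\Lambda_i$ has an inverse of norm $O(1/n)$. We can therefore shift $x$ so that $\sum_iW_i\Lambda_ix_i=0$. This gives $n|\bar x|^2=O(\sum_i|x_i-\bar x|^2)$, and hence $|x|^2=O(\mathcal E(x)/\gamma)$.

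Multiply the $i$th equation by $x_i^*\Lambda_iW_i$ and sum over $i$. The constant term vanishes, leaving

$$
\sum_{\{i,j\}}\Big((x_i-x_j)^*\Lambda_i\Lambda_j(x_i-x_j)+x_j^*[\Lambda_i,\Lambda_j](x_i-x_j)\Big)
=\mu\sum_ix_i^*\Lambda_iW_ix_i,
$$

where each edge is given one orientation. By Cauchy–Schwarz, the commutator terms total $O(\varepsilon^2\gamma^{-1/2}\mathcal E(x))$. Therefore $\mu=\mu_0\xi$, where

$$
\xi=1+O(\varepsilon+\varepsilon^2\gamma^{-1/2}),\qquad
\mu_0=\frac{\sum_{\{i,j\}}w_iw_j|x_i-x_j|^2}{\sum_i\sum_{j\in\mathcal N_i}w_iw_j|x_i|^2}.
$$

Because of the self-loops, $0<\mu_0\le2-2/(\Delta B)$. If $c$ is small enough, then

$$
|1-\mu|^2=1-\mu_0(2\operatorname{Re}\xi-\mu_0|\xi|^2)<1. \qquad\square
$$

**C.2. Complex weights.** For part (ii), we temporarily allow the $\Lambda_i$ to be complex matrices. Call them *sectorial* if there are matrices $M_i$ such that $C_{ij}:=M_i\Lambda_j$ satisfies

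$$
C_{ij}=C_{ji},\qquad \operatorname{Re}(\xi^*C_{ij}\xi)>0
\qquad(j\in\mathcal N_i,\ 0\ne\xi\in\mathbb C^k).
$$

Put $m_i=\sum_{j\in\mathcal N_i}C_{ij}$.

LEMMA 1 (**Sectorial weights**). *For sectorial weights, $T$ is well defined and $L$ has no eigenvalue in $(-\infty,0]$. For each eigenvalue $\mu$ of $L$ there is a nonconstant $x$ with*

$$
\sum_im_ix_i=0,\qquad
\sum_{\{i,j\}}(x_i-x_j)^*C_{ij}(x_i-x_j)=\mu\sum_ix_i^*m_ix_i. \tag{4}
$$

*Proof.* The matrices $m_i=M_iW_i$ and $\sum_im_i$ have positive definite Hermitian parts, so they are invertible. We have $m_i((I-T)x)_i=\sum_{j\in\mathcal N_i}C_{ij}(x_i-x_j)$, and these vectors sum to zero over $i$. Thus $\{x:\sum_im_ix_i=0\}$ is an invariant complement of the constant profiles. An eigenvector in it satisfies (4). Both sums in the second equation have positive real part, so $\mu\notin(-\infty,0]$. $\square$

LEMMA 2 (**Subharmonicity**). *Let sectorial weights depend holomorphically on a parameter in an open subset of $\mathbb C$. If $\phi$ is harmonic on $\mathbb C\setminus(-\infty,0]$, then the maximum of $\phi$ over the eigenvalues of $L$ is continuous and subharmonic in the parameter.*

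*Proof.* Vesentini's theorem [21; 16, Chapter 6] states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Write $\phi=\operatorname{Re}f$ with $f$ holomorphic, and apply the theorem to $e^{f(L)}$. Continuity follows from that of the eigenvalues. $\square$

**C.3. A small gap gives a complex instability.** We first find a bottleneck that is far from most of the mass it separates. The proof begins with the dyadic truncation used in capacitary inequalities [11].

LEMMA 3 (**A deep bottleneck**). *Let $\ell\ge1$ be an integer, and suppose $\gamma\le(288\ell^2\Delta^\ell)^{-1}$. There are functions $g:[n]\to[0,1]$ and $h:[n]\to\{0,\dots,\ell\}$, and nonempty sets $S_0,S_1$, such that:*

(a) *$|h_i-h_j|\le1$ on every edge, and $h_i=h_j=0$ on every edge with $g_i\ne g_j$;*

(b) *$h=\ell$ on $S_0\cup S_1$, $g=0$ on $S_0$, and $g=1$ on $S_1$;*

(c) *$\mathcal E(g)\le288\,\gamma\min(|S_0|,|S_1|)$.*

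*Proof.* Subtract a median from a real minimizer in the definition of $\gamma$. Its positive or negative part is a nonzero $f\ge0$, supported on at most $n/2$ agents, with $\mathcal E(f)\le\gamma|f|^2$.

Let $\operatorname{cl}(s)=\min(1,\max(0,s))$ and $u_r=\operatorname{cl}(2^{-r}f-1)$ for $r\in\mathbb Z$. Then

$$
\sum_r4^r\mathcal E(u_r)\le\mathcal E(f),\qquad
\sum_r4^r|\{u_r=1\}|\ge|f|^2/16 .
$$

So for some $u=u_r$, the set $A=\{u=1\}$ is nonempty and $\mathcal E(u)\le16\gamma|A|$. The set $Z=\{u=0\}$ has $|Z|\ge n/2\ge|A|$.

Put $g=\operatorname{cl}(3u-1)$. Let $h_i$ be the distance from $i$ to the set of endpoints of edges on which $g$ varies, truncated at $\ell$. This gives (a).

If $i\in A\cup Z$ and $h_i<\ell$, then $u$ changes by more than $1/3$ along some path of length at most $\ell$ from $i$. On some edge of this path it changes by more than $1/(3\ell)$. There are at most $9\ell^2\mathcal E(u)$ such edges in the network, and each accounts for at most $\Delta^\ell$ agents $i$. So at most $144\ell^2\Delta^\ell\gamma|A|\le|A|/2$ members of $A\cup Z$ have $h_i<\ell$.

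The sets $S_0=Z\cap\{h=\ell\}$ and $S_1=A\cap\{h=\ell\}$ satisfy (b), and each has at least $|A|/2$ elements. Since $\mathcal E(g)\le9\mathcal E(u)$, (c) follows. $\square$

LEMMA 4 (**Scalar instability**). *There is $X=X(\Delta)$ with the following property. Let $g,S_0,S_1$ be as in Lemma 3. Let $\tau:[n]\to[0,1]$ vanish at both ends of every edge on which $g$ varies, and equal one on $S_0\cup S_1$. Then for some $\zeta$ in*

$$
\mathcal R=\{\zeta:0\le\operatorname{Re}\zeta\le X,\ |\operatorname{Im}\zeta|\le3\pi/4\},
$$

*the scalar weights $\Lambda_i=e^{\zeta\tau_i/2}$ give $L$ an eigenvalue with $|\arg\mu|>5\pi/8$.*

*Proof.* For $|\operatorname{Im}\zeta|<\pi$ these weights are sectorial, with $C_{ij}=e^{\zeta(\tau_i+\tau_j-1)/2}$. By Lemma 2, the function

$$
\varphi(\zeta)=\min_\mu\operatorname{Re}\mu^{3/4}
$$

is continuous and superharmonic. Suppose that the conclusion fails. Then $\operatorname{Re}\mu^{3/4}\ge\cos(15\pi/32)|\mu|^{3/4}>0$ throughout $\mathcal R$.

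On the left side of $\mathcal R$ we have $|C_{ij}|=1$ and $\operatorname{Re}C_{ij}\ge\cos(3\pi/8)$. In particular, $|m_i|\le\Delta$ and $|\sum_im_i|\ge n\cos(3\pi/8)$. As in C.1, the first equation in (4) gives $|x|^2=O_\Delta(\mathcal E(x)/\gamma)$. The second then bounds $|\mu|$ below by a constant times $\gamma$. So $\varphi\ge c_1\gamma^{3/4}$ on this side, where $c_1=c_1(\Delta)>0$.

The minimum principle on $\mathcal R$ now gives

$$
\varphi(s+\mathrm iy)\ge c_1\gamma^{3/4}\cos(2y/3)\,\frac{\sinh(2(X-s)/3)}{\sinh(2X/3)} .
$$

In particular, $\varphi(X/2)\ge\frac12c_1\gamma^{3/4}e^{-X/3}$.

For real $\zeta$, the matrix $T$ is a reversible Markov chain. Using $g$ in the variational formula for its spectral gap,

$$
\min_\mu\mu\le\frac{\mathcal E(g)}{e^\zeta\min_c\big(|S_0|c^2+|S_1|(1-c)^2\big)}\le576\,\gamma e^{-\zeta}.
$$

Thus $\varphi(X/2)\le(576\gamma)^{3/4}e^{-3X/8}$. Since $3/8>1/3$, the two bounds conflict once $X$ is large in terms of $\Delta$. $\square$

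**C.4. Imitating complex weights.** We next construct nearly diagonal precisions whose products $M_i\Lambda_j$ follow a prescribed matrix exponential. As in geometric control theory [9], the missing directions are produced by commutators of small loops. Let $\operatorname{dg}(b)$ denote the diagonal part of a matrix $b$.

LEMMA 5 (**Realization**). *Given $k$ and $K,\eta>0$, there are an integer $m$ and entire maps $\Gamma_0,\dots,\Gamma_{7m}$ from complex $k\times k$ matrices to complex symmetric $k\times k$ matrices, real on real matrices, with the following properties. Put $\sigma_h=\lfloor h/7\rfloor/m$. For $\|b\|\le K$:*

(a) *$\|\Gamma_h(b)-\exp(\sigma_h\operatorname{dg}(b)/2)\|\le\eta$;*

(b) *if $b$ is diagonal, then $\Gamma_h(b)$ is diagonal with first entry $\exp(\sigma_hb_{11}/2)$;*

(c) *there are matrices $N_h$ such that, whenever $|h-h'|\le1$,*

$$
N_h\Gamma_{h'}(b)=N_{h'}\Gamma_h(b),\qquad \|N_h\Gamma_{h'}(b)-\exp(\sigma_hb)\|\le\eta .
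$$

*Proof.* Let $U=\operatorname{diag}(1,1+a,\dots,1+(k-1)a)$. We will choose $a>0$ small and then $m$ large. Put $D=\operatorname{dg}(b)$ and $F_r=\exp(rD/(4m))$.

There are unique symmetric matrices $Y_r,Y_r'$ with zero diagonal such that

$$
(UY_rU^{-1}-Y_r)+(U^{-1}Y_r'U-Y_r')=F_r(b-D)F_r^{-1}. \tag{5}
$$

Indeed, the right side has zero diagonal. The entries $(p,q)$ and $(q,p)$ form a real $2\times2$ linear system with determinant $(s-1)^2(1-s^{-2})\ne0$, where $s=U_{pp}/U_{qq}$. Define

$$
(P_{r,0},\dots,P_{r,6})=\big(I,\ U,\ I+Y_r/m,\ I,\ U^{-1},\ I+Y_r'/m,\ I\big),
\qquad \Gamma_{7r+q}=F_rP_{r,q}F_r .
$$

These matrices are symmetric, entire in $b$, and real for real $b$. Property (b) holds because $Y_r=Y'_r=0$ for diagonal $b$, and $U_{11}=1$. Property (a) holds for small $a$ and large $m$, and the $\Gamma_h$ are then invertible.

For (c), put

$$
Q_h=\Gamma_h^{-1}\Gamma_{h+1},\qquad \Pi_h=Q_0^2Q_1^2\cdots Q_{h-1}^2,\qquad N_h=\Pi_h\Gamma_h^{-1}.
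$$

Then $N_h\Gamma_h=\Pi_h$, and $N_h\Gamma_{h+1}=\Pi_hQ_h=N_{h+1}\Gamma_h$.

It remains to estimate these products. The error terms below are uniform in $r$ and $\|b\|\le K$, for fixed $a$. Along a loop $I,U,V,I$, the product of the squared successive ratios is

$$
U^2(U^{-1}V)^2V^{-2}=UVU^{-1}V^{-1}.
$$

For $V=I+Y/m$, this equals $I+(UYU^{-1}-Y)/m+O(m^{-2})$. The first six steps of block $r$ are two such loops, conjugated by $F_r$. The last step has $Q_{7r+6}^2=\exp(D/m)$. By (5),

$$
Q_{7r}^2\cdots Q_{7r+6}^2=I+b/m+O(m^{-2}),
\qquad\text{so}\qquad
\Pi_{7r}=\exp(rb/m)+O(1/m).
$$

Since $F_r$ commutes with $U$, every $Q_h$ is within $O(1/m)$ of $I$, $U$ or $U^{-1}$. Each product in (c) differs from some $\Pi_{7r}$, with $|r/m-\sigma_h|\le1/m$, by a bounded number of these factors. Taking $a$ small and then $m$ large proves (c). $\square$

**C.5. Proof of part (ii).** It suffices to treat $k=2$ and $k=3$, since identity blocks can be appended. Take $X$ and $\mathcal R$ from Lemma 4, and put $B_\Delta=e^{X/2}$.

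*A holomorphic family.* For $\zeta=s+\mathrm iy\in\mathcal R$, define a real normal matrix by

$$
b_\zeta=\begin{pmatrix}s&-y\\y&s\end{pmatrix}\quad(k=2),
\qquad
b_\zeta=O^T\begin{pmatrix}s&-y&0\\y&s&0\\0&0&-2s\end{pmatrix}O\quad(k=3),
$$

where $O$ is orthogonal with last row $(1,1,1)/\sqrt3$. Then $\operatorname{dg}(b_\zeta)=sI$ for $k=2$, and $\operatorname{dg}(b_\zeta)=0$ for $k=3$.

Choose a unitary $S_*$ such that $S_*^{-1}b_\zeta S_*$ is diagonal with first entry $\zeta$. Write $S_*=\exp(A_1+\mathrm iA_2)$, with $A_1,A_2$ real and of norm at most $\pi$. For $v\in\mathbb C$, put

$$
S(v)=\exp(-v^2A_1+vA_2),\qquad b_\zeta(v)=S(v)^{-1}b_\zeta S(v).
$$

This family is entire in $v$ and real for real $v$. It equals $b_\zeta$ at $v=0$. At $v=\mathrm i$ it is diagonal with first entry $\zeta$.

*Choice of constants.* All of the following choices are uniform in $\zeta\in\mathcal R$ and $\sigma\in[0,1]$, and none involves the network.

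First choose $\varepsilon'\in(0,1)$ so that, for $v\in[0,\varepsilon']$,

$$
\|\exp(\sigma\operatorname{dg}(b_\zeta(v))/2)-\exp(\sigma\operatorname{dg}(b_\zeta)/2)\|\le\varepsilon/2. \tag{6}
$$

Next choose $R>2$ so that, in the slit disc $\{|v|<R\}\setminus[0,\varepsilon']$, the outer circle has harmonic measure at most $1/4$ as seen from $\mathrm i$. This is possible because planar Brownian motion almost surely hits a segment. Let $K$ bound $\|b_\zeta(v)\|$ on $|v|\le R+1$.

Put $\Theta(v)=S(v)^*\exp(-b_\zeta/2)S(v)$. Then

$$
\Theta(v)\exp(\sigma b_\zeta(v))=S(v)^*\exp\big((\sigma-\tfrac12)b_\zeta\big)S(v). \tag{7}
$$

The middle factor is normal, and its eigenvalues have real part at least $e^{-X}\cos(3\pi/8)$. So on $|v|\le R+1$, the Hermitian part of (7) is at least $c_2I$ for some $c_2>0$. Choose $\eta\le\varepsilon/2$ with $\eta\|\Theta(v)\|<c_2$ on this disc.

Finally, take $m$ from Lemma 5, and put $\ell=7m$ and $\gamma_0=(288\ell^2\Delta^\ell)^{-1}$.

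*Transfer of the instability.* Let $\gamma(\mathcal G)\le\gamma_0$. Take $h$ from Lemma 3, and take $\zeta$ from Lemma 4 with $\tau_i=\sigma_{h_i}$. Define

$$
\Lambda_i(v)=\Gamma_{h_i}(b_\zeta(v)).
$$

By Lemma 5(c) and (7), these weights are sectorial for $|v|<R+1$, with $M_i=\Theta(v)N_{h_i}$. Apply Lemma 2 to $\arg$ and to $-\arg$. It follows that

$$
\psi(v)=\max_\mu|\arg\mu|
$$

is continuous and subharmonic on this disc, and it is less than $\pi$.

At $v=\mathrm i$ all the weights are diagonal, so the coordinates decouple. By Lemma 5(b), the first coordinate is exactly the scalar system of Lemma 4. Hence $\psi(\mathrm i)>5\pi/8$.

If $\psi\le\pi/2$ on $[0,\varepsilon']$, the maximum principle on the slit disc would give

$$
\psi(\mathrm i)\le\frac\pi2+\frac14\cdot\frac\pi2=\frac{5\pi}8,
$$

a contradiction. So for some real $v\in[0,\varepsilon']$, the matrix $L$ has an eigenvalue with $\operatorname{Re}\mu<0$. Then $1-\mu$ is an eigenvalue of $T$ with real part greater than one.

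At this $v$, the matrices $\Lambda_i(v)$ are real and symmetric. By Lemma 5(a) and (6), $\|\Lambda_i(v)-w_iI\|\le\varepsilon$, where $w_i=1$ for $k=3$, and $w_i=e^{\tau_i\operatorname{Re}\zeta/2}\in[1,B_\Delta]$ for $k=2$. They are therefore positive definite and have the required form. $\square$

## Appendix D: Proof of Theorem 4.

Let $\mathsf M(T)=\sum_\lambda\log^+|\lambda|$, summed over eigenvalues with multiplicity. This is the logarithmic Mahler measure of the characteristic polynomial. The group polarizes exactly when $\mathsf M(T)>0$.

For $H\subset[n]$, let $T_H$ be the update matrix of the induced subgraph in isolation. Let $\partial H$ be the set of agents at distance one from $H$, and $H^+$ the set within distance two.

LEMMA 6 (**Local polarization is rarely suppressed**). *Suppose that degrees are at most $\Delta$, that $B^{-1}I\preceq\Lambda_i\preceq BI$ on $H^+$, and that $\mathsf M(T_H)>0$. The precisions outside $H^+$ are arbitrary. Multiply the precisions on $\partial H$ by a common factor $\eta$, where $\log\eta$ is uniform on $[-J,0]$. Then*

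$$
\mathbb P(\text{no polarization})\le\frac{C(k,\Delta,B)\,|\partial H|}{J\,\mathsf M(T_H)} .
$$

*Proof.* Let $T(\eta)$ be the resulting update matrix, and $W(\eta)$ the block diagonal matrix of the $W_i$. Every agent in $\partial H$ has a neighbor in $H$, so $W(0)$ is invertible. The matrix $T(0)$ is block triangular with a diagonal block $T_H$. Hence $\mathsf M(T(0))\ge\mathsf M(T_H)$.

The entries of $W(\eta)$ and $W(\eta)T(\eta)$ are affine in $\eta$, and at most $D=k\Delta|\partial H|$ rows depend on $\eta$. So

$$
P(z,\eta)=\det\big(W(\eta)-zW(\eta)T(\eta)\big)
$$

is a polynomial of degree at most $D$ in $\eta$. Jensen's formula gives

$$
\mathsf M(T(\eta))=\frac1{2\pi}\int_0^{2\pi}\log|P(e^{\mathrm is},\eta)|\,ds-\log\det W(\eta). \tag{8}
$$

For all but finitely many $z$, we can write $P(z,\eta)/P(z,0)=\prod_r(1-\eta/\eta_r)$, with at most $D$ factors. Since $|1-\eta/\eta_r|\ge\big|1-\eta/|\eta_r|\big|$,

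$$
\mathbb E\log^+\frac{|P(z,0)|}{|P(z,\eta)|}\le\frac{Dc_0}J,
\qquad c_0=\int_{\mathbb R}\log^+\frac1{|1-e^u|}\,du<\infty .
$$

Every block $W_i$ that depends on $\eta$ satisfies $W_i(0)\succeq B^{-1}I$ and $0\preceq W_i(\eta)-W_i(0)\preceq\eta\Delta BI$. Therefore

$$
\log\det W(\eta)-\log\det W(0)\le D\Delta B^2\eta .
$$

As $\mathbb E\eta\le1/J$, equation (8) yields

$$
\mathbb E\big(\mathsf M(T(0))-\mathsf M(T(\eta))\big)^+\le D(c_0+\Delta B^2)/J .
$$

Markov's inequality completes the proof. $\square$

*Planting.* Suppose that the network has $q$ disjoint sets $H_l^+$, each with a law $\nu_l$ for its precisions, such that:

- the i.i.d. law on $H_l^+$ is at least $p_0\nu_l$, for a common $p_0>0$;
- under $\nu_l$, the probability of no polarization is at most $\delta$ for every fixed choice of outside precisions.

We can generate the i.i.d. precisions by first deciding, independently with probability $p_0$ for each $l$, whether to draw from $\nu_l$ or from the remainder of the law. If some set is selected, condition on all the decisions and on all precisions outside the first selected set. This gives

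$$
\mathbb P(\text{no polarization})\le(1-p_0)^q+\delta. \tag{9}
$$

*Part (i).* If $n>\Delta^2$, every agent is an endpoint of a shortest path with three edges. Such a path is induced. Starting from agents at mutual distance more than ten, we obtain at least $n/\Delta^{10}$ paths $H_l$ with disjoint sets $H_l^+$.

Define $\nu_l$ as follows. On $H_l$, draw uniformly from small closed balls around polarizing precisions given by Theorem 2, so that $\mathsf M(T_{H_l})$ is at least a fixed positive constant. On $H_l^+\setminus H_l$, draw uniformly from $\{\|\Lambda-I\|\le1/2\}$. Then rescale the precisions on $\partial H_l$ as in Lemma 6.

Since $|\partial H_l|\le4\Delta$, the lemma gives $\delta=O(1/J)$. For fixed $J$, each $\nu_l$ has a bounded density with compact support in a product of copies of $\mathcal P_k$. Up to relabeling, only finitely many such laws occur. Hence $p_0$ can be chosen independently of the network. In (9), let $n\to\infty$ and then $J\to\infty$.

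*Part (ii).* Let $\mathcal O$ be the given open set. After a congruence, we may assume that it contains $\Lambda_*=I/(2d+1)$. Color $z\in\mathbb Z^d$ by $\sum_{e=1}^de\,z_e$ modulo $2d+1$. Every neighborhood contains each color exactly once.

Choose small noncommuting symmetric matrices $Y,Y'$. Assign the precisions $\Lambda_*+Y$, $\Lambda_*+Y'$ and $\Lambda_*-Y-Y'$ to colors $0,1,2$, and assign $\Lambda_*$ to the other colors. All of them lie in $\mathcal O$, and every $W_z$ equals $I$.

As in Appendix A, the update on $\mathbb Z^d$ is similar, by a block diagonal map, to a bounded self-adjoint operator on $\ell^2(\mathbb Z^d;\mathbb C^k)$. Truncate the profile $e^{\mathrm i\kappa z_1}\Lambda_z^{1/2}c$ to growing cubes. Its Rayleigh quotients converge to (2), with $a$ now running over the $2d+1$ colors. The sum of commutators is $3[Y,Y']$ if $d=1$, and $2[Y,Y']$ otherwise. So for suitable $c$ and small $\kappa>0$, the limit exceeds one.

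By the spectral theorem, $\operatorname{tr}(T^p)_{zz}\to\infty$ along even $p$ for some site $z$. For even $p$, these traces are nonnegative and depend only on the color of $z$. Fix an even $p$ for which their average over the colors is at least $k+3$.

Each trace depends continuously on the precisions within distance $p+1$ of $z$. Choose $r>0$ so that changing every precision by at most $r$ changes each trace by at most one. We also require the closed $r$-balls around the pattern values and around $\Lambda_*$ to lie in $\mathcal O$.

Let $H$ be a cube whose side $s$ is a large multiple of $2d+1$. Draw its precisions uniformly from the $r$-balls around the pattern. Then

$$
\operatorname{tr}T_H^p\ge(k+2)|H|-O(s^{d-1})\ge(k+1)|H| .
$$

The $k|H|$ eigenvalues of $T_H$ are bounded independently of $s$, because its block row sums are bounded in norm. They therefore satisfy $|\lambda|^p\le1+C_1\log^+|\lambda|$ for a constant $C_1$. Summing gives $\mathsf M(T_H)\ge s^d/C_1$.

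On $H^+\setminus H$, draw uniformly from the $r/2$-ball around $\Lambda_*$. Rescale on $\partial H$ as in Lemma 6, with a fixed $J$ small enough that the precisions stay in the $r$-ball. Since $|\partial H|=O(s^{d-1})$, the lemma gives $\delta=O(1/s)$.

This planted law has a bounded density supported in a product of copies of $\mathcal O$, so it admits some $p_0=p_0(s)>0$. As $N\to\infty$, the torus contains arbitrarily many disjoint translates of $H^+$. In (9), let $N\to\infty$ and then $s\to\infty$. $\square$

[^1]: In the notation of [15, Corollary 1], conjugating the influence matrix by $\operatorname{diag}(\delta_i/\sigma_i)$ gives the stochastic matrix with entries $n_j\delta_j/\sum_{p\in\mathcal N_i}n_p\delta_p$. Its spectral radius is one.

[^2]: We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the positive semidefinite order. Also, $[A,B]=AB-BA$, $\mathrm i=\sqrt{-1}$, and $x^*$ is the conjugate transpose. Arguments and powers of complex numbers take their principal values.
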